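# An Existence Theorem for Nested ETFs, and a Logarithmic Limit on Progressive Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with Simplex Equiangular Tight Frame (ETF) targets would like to add vertices for new classes without moving the old ones. Sezer (2026) proved that the enlarged frame is never a Simplex ETF. We ask whether it can still be an ETF in the general sense of frame theory, and for how many tasks in a row.

For every $T$, we construct a real Simplex ETF that can be expanded $T$ times, by the same number of vertices each time, so that no vertex moves and every stage is an exact ETF. The last stage has $T^{O(T)}$ vertices. Conversely, $T$ equal expansions require more than $2^{T+1}/(T+1)$ dimensions. The largest number of equal expansions that fit into $K$ classes therefore lies between $\Omega(\log K/\log\log K)$ and $(1+o(1))\log_2K$.

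No ETF can be expanded forever, whatever the task sizes. On an endless stream, frozen targets can retain a quarter of the simplex's negative correlation, and no more.

## 1. Introduction

**Neural Collapse** (Papyan et al., 2020) identifies the Simplex ETF as the terminal geometry of class means. **Progressive Neural Collapse** (Wang et al., 2026) uses this geometry as a target that grows with each task. **Analytic continual learning** (Zhuang et al., 2022) accumulates regression statistics as data arrive, so moving a target makes its stored statistics stale. Studying the combination, Sezer (2026) showed that Simplex ETFs on $K$ and $K+1$ classes share at most one vertex. This appears to force a choice between exact ETF geometry and fixed targets.

The proof uses the fact that a simplex's angle is determined by its class count. A general ETF's angle also depends on its dimension, and an expanding frame may use new dimensions. So the question remains: *can an ETF be progressively expanded with every old vertex fixed, and for how long?*

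In §3 we show that this is possible for any prescribed number of equal tasks. In §4 we show that the number of classes must then be exponential in the number of tasks. Endless streams are treated in §5.

ETFs containing smaller ETFs are known, and classical finite geometry yields long *complex* chains whose size roughly doubles at each step. We know of no earlier construction of arbitrarily long real chains, or of arbitrarily long chains with equal steps over either field. Appendix A compares earlier work, and Appendix C contains the proofs.

## 2. Preliminaries

Let $A$ be a real matrix with $K$ unit columns $a_c$, spanning a space of dimension $m$ with $1<m<K$. Let $\Pi$ be the orthogonal projector onto that space. We call $A$ an **ETF** if
$$|\langle a_c,a_{c'}\rangle|=\alpha\quad(c\ne c'),\qquad AA^\top=\tfrac Km\Pi .$$
Computing $\operatorname{tr}(A^\top A)^2$ in two ways gives
$$\alpha^2=\frac{K-m}{m(K-1)}\in(0,1).\tag{1}$$
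This is the Welch bound, and unit vectors in an $m$-dimensional space attain it exactly when they form an ETF for that space. A **Simplex ETF** has $m=K-1$ and all pairwise inner products equal to $-1/(K-1)$.

A **tower of height $T$** is a sequence of ETFs $A_0,\dots,A_T$ in which each is obtained from its predecessor by appending columns. We write $K_0<\dots<K_T$ for the class counts and $m_t$ for the dimensions. All stages have the same $\alpha$. The tower is **uniform** if $K_t=K_0+tn$, which models a base task followed by $T$ tasks of $n$ classes each.

**Example.** The classical 28 equiangular lines are spanned by $v_{ij}=(4e_i+4e_j-\mathbf 1)/\sqrt{24}\in\mathbb R^8$.

- Begin with the Simplex ETF $v_{12},-v_{23},v_{34},-v_{14}$.
- Add the other pairs in $\{1,\dots,5\}$.
- Add the other pairs in $\{1,\dots,6\}$, together with $v_{78}$.

The stages have $(K_t,m_t)=(4,3),(10,5),(16,6)$, and each satisfies (1) with $\alpha=1/3$. This is a uniform tower of height 2. A third step of six is impossible, since (1) would give $m=33/5$.

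## 3. The existence theorem

**Theorem 1 (Uniform towers of every height).** Let $T\ge1$, $k=2T+1$ and $M=k^{10k}\,(1\cdot3\cdot5\cdots k)$. For every prime $r$ with $r\equiv3\pmod4$ and $r\equiv1\pmod M$, there is a real uniform tower of height $T$ with
$$\alpha=\frac1r,\qquad K_t=(r+1)(2tr+1),\qquad m_t=\frac{r(2tr+1)}{2t+1}\qquad(0\le t\le T).$$
Its first stage is a Simplex ETF, and the columns of every stage sum to zero. The prime can be chosen so that $K_T\le k^{Ck}$, for an absolute constant $C$.

Stages may be skipped, so one tower also serves streams whose task sizes are unequal and unknown in advance.

**Corollary 2 (Exact ETF targets without staleness).** Suppose the first task has $r+1$ classes. Suppose later task sizes are multiples of $n=2r(r+1)$, with total at most $Tn$. Assign the columns from Theorem 1 to classes in order of arrival. Then no target ever changes, and the targets form an ETF after every task.

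Moreover, let $s$ be the scores of a one-hot ridge head. The ridge head with these ETF targets, read out by correlation with the vertices, predicts the same class whenever the two largest entries of $s$ differ by more than $2\|s\|_1/r$.

The construction uses one Steiner system with nested point sets $V_0\subset\dots\subset V_T$, such that every block meets $V_t$ in either $0$ or $2t+1$ points. We build it from multiplicative cosets in $\mathbb F_r$. Using a single subgroup for all blocks would require an index exponential in $T$. We give different blocks different subgroups, each of index $O(T^4)$, and arrange for the fractional remainders of consecutive tasks to cancel.

## 4. Finite height and the logarithmic limit

The next theorem applies to every tower, however constructed. It also holds over $\mathbb C$.

**Theorem 3 (Limits on expansion).**

1. Every expansion adds at least as many classes as the new dimension: $K_t-K_{t-1}\ge m_t$.
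2. A uniform tower of height $T$ has
$$m_T\ \ge\ 2+\frac{2^{T+1}-2}{T+1}.$$
3. Every tower has $T\le K_0^{O(1/\log\log K_0)}$. In particular, there is no infinite tower.

For instance, a base task followed by nine equal tasks needs at least 105 classes in each of the nine. The ten-task CIFAR-100 and TinyImageNet streams used by Sezer (2026) therefore admit no tower of any kind.

**Corollary 4 (How long an ETF can grow).** Let $T^*(K)$ be the greatest height of a real uniform tower with at most $K$ classes. There is an absolute $c>0$ such that, as $K\to\infty$,
$$c\,\frac{\log K}{\log\log K}\ \le\ T^*(K)\ \le\ (1+o(1))\log_2K .$$

## 5. Endless streams

An endless stream must give up exact ETFs, but it can keep part of their separation. One-hot targets have pairwise inner products $0$, while the simplex attains the optimum $-1/(K-1)$.

**Proposition 5 (Frozen targets keep one quarter).** Let $\gamma>0$. There is an infinite sequence of unit vectors in a Hilbert space with
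$$\langle a_i,a_j\rangle\le-\frac{\gamma}{K-1}\qquad\text{for all }i<j\le K$$
if and only if $\gamma\le1/4$. The first $K$ vectors can be taken in $\mathbb R^K$.

## 6. Conclusion

Exact equiangularity, exact tightness and fixed targets are compatible for any finite number of tasks, once the later frames need not be simplices. The cost lies in the class count: $K$ classes support $(\log K)^{1-o(1)}$ equal expansions, and never more than $O(\log K)$.

## References

- Appleby, Bengtsson, Dumitru and Flammia (2017). Dimension towers of SICs I: Aligned SICs and embedded tight frames. *J. Math. Phys.*
- Buratti and Pasotti (2009). Combinatorial designs and the theorem of Weil on multiplicative character sums. *Finite Fields Appl.*
- Denniston (1969). Some maximal arcs in finite projective planes. *J. Combin. Theory.*
- Fickus, Iverson, Jasper and King (2021). Grassmannian codes from paired difference sets. arXiv:2010.06639.
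- Fickus, Jasper, King and Mixon (2018). Equiangular tight frames that contain regular simplices. arXiv:1711.07081.
- Fickus and Mayo (2020). Mutually unbiased equiangular tight frames. arXiv:2001.02055.
- Fickus, Mixon and Tremain (2012). Steiner equiangular tight frames. arXiv:1009.5730.
- Greig and Rosa (2003). Maximal arcs in Steiner systems $S(2,4,v)$. *Discrete Math.* 267.
- Lamken and Wilson (2000). Decompositions of edge-colored complete graphs. *J. Combin. Theory A.*
- Lidl and Niederreiter (1997). *Finite Fields.*
- Ling (2003). Hyperovals in Steiner systems. *J. Geom.* 77.
- Nair (1982). On Chebyshev-type inequalities for primes. *Amer. Math. Monthly.*
- Papyan, Han and Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS.*
- Sezer (2026). An impossibility result for ETF target geometry, and an equinorm remedy for imbalanced analytic continual learning. arXiv:2610.24844.
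- Wang et al. (2026). Rethinking continual learning with progressive neural collapse.
- Wilson (1972). Cyclotomy and difference families in elementary abelian groups. *J. Number Theory.*
- Yang et al. (2023). Neural collapse inspired feature-classifier alignment for few-shot class-incremental learning. *ICLR.*
- Zhang and Scott (2025). Label embedding via low-coherence matrices. *TMLR.*
- Zhuang et al. (2022). ACIL: Analytic class-incremental learning with absolute memorization and privacy protection. *NeurIPS.*

## Appendix A. Related work

**Growing targets.** Wang et al. (2026) keep an exact simplex and move its old vertices. Yang et al. (2023) fix one large simplex in advance, so its vertices in use are not a tight frame for their span until all classes have arrived. The question studied here comes from Sezer's (2026) non-nestedness proposition. The margin statement in Corollary 2 is a standard coherence estimate; compare Zhang and Scott (2025).

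**ETFs inside ETFs.** The closest work is Fickus et al. (2018), which studies ETFs containing a simplex and exhibits a Steiner ETF inside a larger ETF. Appleby et al. (2017), Fickus and Mayo (2020), and Fickus et al. (2021) give other families of sub-ETFs, the last over $\mathbb R$. Lemma 6 below is the Steiner construction of Fickus et al. (2012), which has its origin in work of Goethals and Seidel, applied to several nested point sets at once.

**Maximal arcs.** A point set meeting each block in zero or a fixed number of points is called a maximal arc. Denniston's (1969) arcs in the plane of order $2^h$ are indexed by additive subgroups, so nested subgroups give nested arcs. These yield complex towers of logarithmic height with doubling task sizes. For $h\ge2$, the required Hadamard matrix has order $2^h+2$ and cannot be real (Fickus et al., 2012, §3.1.8). Greig and Rosa (2003) and Ling (2003) study the existence of Steiner systems with a maximal arc of one given degree.

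**Methods.** Developing blocks with prescribed multiplicative cosets is Wilson's (1972) method, and Lemma 7 is standard; see Buratti and Pasotti (2009). Our contribution to the construction is the system of blocks in §C.2, which produces all the arcs together using subgroups of polynomial index. General decomposition theorems such as Lamken and Wilson's (2000) may offer another route to existence without the size bound. The finite-difference argument for Theorem 3 adapts the idea behind Nair's (1982) bound on least common multiples. Proposition 5 is an application of Hardy's inequality.

## Appendix B. Limitations

Corollary 4 leaves a factor of $\log\log K$ undetermined. For unequal tasks, the gap between the constructions and Theorem 3(3) is larger.

The frames in Theorem 1 are far too large for practical use, and we claim no accuracy gain. Their later stages have $m_t<K_t-1$, so Sezer's prediction-identity with one-hot targets does not apply to them.

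## Appendix C. Proofs

A *Steiner system* $S(2,k,v)$ is a set of $v$ points with a family of $k$-point blocks, such that every pair of points lies in exactly one block. Each point then lies in $(v-1)/(k-1)$ blocks.

We use five classical results.

- **Paley.** For a prime $r\equiv3\pmod 4$, there is a real Hadamard matrix of order $r+1$.
- **Weil** (Lidl and Niederreiter, Theorem 5.41). Let $\chi$ be a multiplicative character of $\mathbb F_r$ of order $D>1$. If a monic polynomial $f$ has $s\ge1$ distinct roots and is not a $D$-th power, then $|\sum_z\chi(f(z))|\le(s-1)\sqrt r$.
- **Linnik.** There is an absolute $L$ such that every reduced residue class modulo $q\ge2$ contains a prime at most $q^L$.
- **Wigert.** An integer $x\ge3$ has at most $x^{O(1/\log\log x)}$ divisors.
- **Hardy.** For real sequences, $\sum_j\big((x_1+\dots+x_j)/j\big)^2\le4\sum_jx_j^2$.

### C.1 Two lemmas

**Lemma 6 (Nested arcs give a tower).** Suppose each point of a Steiner system lies in $r\ge3$ blocks, and a real Hadamard matrix of order $r+1$ exists. Let $\emptyset\ne V_0\subsetneq\dots\subsetneq V_T$ be point sets such that every block meets $V_t$ in $0$ or $k_t$ points. Then there is a tower with
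$$\alpha=1/r,\qquad K_t=(r+1)|V_t|,\qquad m_t=r|V_t|/k_t .$$
Each stage sums to zero, and $A_0$ is a Simplex ETF if $|V_0|=1$.

*Proof.* Change column signs to make the Hadamard matrix's first row all ones, and delete that row. The result $F\in\{\pm1\}^{r\times(r+1)}$ satisfies
$$FF^\top=(r+1)I,\qquad F^\top F=(r+1)I-\mathbf 1\mathbf 1^\top,\qquad F\mathbf 1=0.$$
Work in the space with one coordinate per block. For each point $p$, let $E_p$ send the standard basis of $\mathbb R^r$ to the coordinates of the $r$ blocks through $p$. Let $A_t$ concatenate the matrices $r^{-1/2}E_pF$ for $p\in V_t$.

The columns belonging to one point form a Simplex ETF with inner products $-1/r$. Columns belonging to different points share exactly one nonzero coordinate, so their inner product is $\pm1/r$. Finally,
$$A_tA_t^\top=\frac{r+1}{r}\sum_{p\in V_t}E_pE_p^\top=\frac{(r+1)k_t}{r}\,\Pi_t,$$
where $\Pi_t$ projects onto the coordinates of blocks meeting $V_t$. This proves tightness, and taking traces gives $m_t$. ∎

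**Lemma 7 (Prescribing differences).** Let $z_1,\dots,z_s\in\mathbb F_r$ be distinct. Let $C_1,\dots,C_s$ be cosets of a subgroup of index $D>1$ in $\mathbb F_r^*$. If $\sqrt r\ge sD^s$, then some $z$ satisfies $z-z_i\in C_i$ for all $i$.

*Proof.* Choose $c_i\in C_i$ and a character $\chi$ of order $D$. The number of solutions, multiplied by $D^s$, is
$$\sum_{j\in\{0,\dots,D-1\}^s}\ \sum_{z\notin\{z_1,\dots,z_s\}}\chi\Big(\prod_i\big((z-z_i)/c_i\big)^{j_i}\Big).$$
The term $j=0$ equals $r-s$. If $j$ has $s'\ge1$ nonzero entries, Weil's bound shows that its term has modulus at most $(s'-1)\sqrt r+(s-s')\le(s-1)\sqrt r$. The total is therefore at least
$$r-s-(D^s-1)(s-1)\sqrt r\ >\ r-sD^s\sqrt r\ \ge\ 0.\qquad∎$$

### C.2 Proof of Theorem 1

*Step 0 (points and shapes).* The point set is
$$V=\{\infty\}\cup\big(\mathbb F_r\times\{1,\dots,2T\}\big).$$
Call $\mathbb F_r\times\{i\}$ *level $i$*. Levels $2l-1$ and $2l$ form *layer $l$*. Let $V_t$ consist of $\infty$ and the first $t$ layers, so $|V_t|=2tr+1$.

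For $1\le l\le T$, a *starter of type $l$ and split $b$* is a list of points, ordered by level, with:

- no points in layers before $l$;
- $b$ points on level $2l-1$ and $2l+1-b$ points on level $2l$;
- one point on each later level.

It has $k=2T+1$ points. Their field coordinates will be chosen in Step 5. Each starter also carries an odd *denominator* $d\le k$.

A *slot* is a pair of points of one starter, taken in list order. It lies on a pair of levels $i\le j$ and has *weight* $1/d$.

*Step 1 (the list of starters).* Put $N=k^3$. Fix $l$, write $\kappa=2l+1$, and divide with remainder:
$$N=l\sigma+\rho,\quad 0\le\rho<l,\qquad\text{so that}\qquad 2N=(\kappa-1)\sigma+2\rho .$$
Since $\kappa$ and $\kappa-2$ are coprime, there is an integer $0\le g_l<\kappa(\kappa-2)$ with $g_l\equiv2\rho\pmod\kappa$ and $g_l\equiv\sigma+2\rho\pmod{\kappa-2}$. Set $f_l=\sigma-g_l$. Then
$$f_l\equiv-2N\pmod{2l+1},\qquad g_l\equiv2N\pmod{2l-1}.\tag2$$
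Take the following starters of type $l$.

| Split $b$ | Denominator $d$ | Number of starters |
|---|---|---|
| $\kappa$ | $\kappa$ | $f_l$ |
| $\kappa-1$ | $\kappa-2$ | $g_l$ |
| $2$ | $1$ | $\rho$ |
| $1$ | $1$ | $\big(f_l-2(\kappa-3)\rho\big)/(\kappa-2)$ |
| $0$ | $1$ | $\big(g_l+(\kappa-2)\rho\big)/\kappa$ |

The last two counts are integers because $f_l\equiv-2\rho\pmod{\kappa-2}$ and $g_l\equiv2\rho\pmod\kappa$. All counts are nonnegative, since $\sigma\ge\lfloor\kappa^3/l\rfloor\ge2\kappa^2$ gives $f_l>\kappa^2>2(\kappa-3)\rho$.

*Step 2 (total weights).* We claim that the slots on levels $(i,j)$ have total weight $2N$ if $i<j$, and $N$ if $i=j$.

Write $[\varphi]$ for the sum of $\varphi(b)/d$ over starters of type $l$. The table gives
$$\begin{aligned}
[1]&=\frac{\sigma-2\rho}{\kappa}+\frac{\sigma+2\rho}{\kappa-2}=\frac{2N}{\kappa-2}-\frac{2N}{\kappa},\\
[b]&=\frac{(\kappa-1)\sigma+2\rho}{\kappa-2}=\frac{2N}{\kappa-2},\\
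\Big[\tbinom b2\Big]&=lf_l+lg_l+\rho=N .
\end{aligned}$$
Put $b'=\kappa-b$. We have $bb'=(\kappa-1)b-2\binom b2$ and $\binom{b'}2=\binom\kappa2-bb'-\binom b2$. Hence
$$[b]=[b']=[bb']=\frac{2N}{2l-1},\qquad \Big[\tbinom b2\Big]=\Big[\tbinom{b'}2\Big]=N .$$

Only starters of type $l$ have two points on a single level of layer $l$. This proves the claim for $i=j$.

Now let $i<j$, with level $i$ in layer $l$. Every starter of an earlier type has exactly one slot on $(i,j)$. Their weights telescope to $2N-2N/(2l-1)$. Type $l$ contributes one of $[b]$, $[b']$ or $[bb']$, each equal to $2N/(2l-1)$. Later types contribute nothing. The total is $2N$.

*Step 3 (remainders cancel).* We claim that, on each pair of levels, the number of slots with denominator $d$ is divisible by $d$.

This is trivial for $d=1$, so let $d=2l+1$ with $l\ge1$. The starters with this denominator are the $f_l$ starters of type $l$ and split $d$, together with, if $l<T$, the $g_{l+1}$ starters of type $l+1$ and split $d+1$.

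Modulo $d$, both kinds have $0$ points on each level of the first $l$ layers and $1$ point on each later level. Also, since $d$ is odd, $\binom x2\equiv0\pmod d$ whenever $x\equiv0$ or $1\pmod d$. So the number of slots that one such starter has on $(i,j)$ is congruent to $1$ if $2l<i<j$, and to $0$ otherwise.

The first case occurs only when $l<T$. There, (2) gives $f_l+g_{l+1}\equiv-2N+2N=0\pmod d$, which proves the claim.

*Step 4 (assigning cosets).* For every odd $d\le k$, the hypotheses give $2Nd\mid r-1$. Let $H_d$ be the subgroup of index $2Nd$ in $\mathbb F_r^*$. Each coset of $H_1$ splits into $d$ cosets of $H_d$.

Let $\Omega_{ij}=\mathbb F_r^*$ for $i<j$, and let $\Omega_{ii}$ be the set of nonzero squares. These consist of $2N$ and $N$ cosets of $H_1$, respectively.

On each pair $(i,j)$, use Step 3 to divide the slots of denominator $d$ into groups of $d$. Every group has weight one. By Step 2, the number of groups equals the number of $H_1$-cosets in $\Omega_{ij}$. Give each group its own $H_1$-coset, and give its $d$ slots the $d$ cosets of $H_d$ inside it. Then
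$$\text{the cosets assigned to the slots on }(i,j)\text{ partition }\Omega_{ij}.\tag3$$

*Step 5 (choosing coordinates).* Choose the field coordinates of each starter one at a time. For every slot with coordinates $(z,z')$, require $z'-z$ to lie in the assigned coset.

Each new coordinate must meet $s\le k-1$ conditions, for a subgroup of index $D=2Nd\le2k^4$. Since
$$sD^s\le(2k^4)^k\le k^{5k}\le\sqrt r,$$
Lemma 7 always supplies a choice. All prescribed differences are nonzero, so the field coordinates within a starter remain distinct, as that lemma requires.

*Step 6 (the Steiner system).* Take two kinds of blocks:

- for each $x\in\mathbb F_r$, the *vertical* block $\{\infty\}\cup(\{x\}\times\{1,\dots,2T\})$;
- for each starter $S$ of denominator $d$, each $h\in H_d$ and each $x\in\mathbb F_r$, the block $\{(hz+x,i):(z,i)\in S\}$.

A pair containing $\infty$, or having equal field coordinates, lies in one vertical block and no other block.

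Write any other pair as $(y,i),(y',j)$, with $i\le j$ and $y'-y\in\Omega_{ij}$. This ordering is unique, because $-1$ is a nonsquare. A block of the second kind contains the pair exactly when a slot $(z,z')$ of $S$ on $(i,j)$ satisfies
$$y=hz+x,\qquad y'=hz'+x .$$
For $i=j$ the opposite matching cannot occur, since $h(z'-z)$ is a square.

These equations require $y'-y$ to lie in the slot's coset. By (3), exactly one slot qualifies. It determines $h=(y'-y)/(z'-z)\in H_d$, and then $x$. Thus the blocks form an $S(2,2T+1,2Tr+1)$, and each point lies in $r$ of them.

*Step 7 (the tower and its size).* A vertical block meets $V_t$ in $2t+1$ points. A block of type $l$ misses $V_t$ if $t<l$, and otherwise meets it in $(2l+1)+2(t-l)=2t+1$ points. Lemma 6, with Paley's Hadamard matrix, gives the stated tower.

Finally, $M$ is odd and at most $k^{11k}$. The two congruences on $r$ define a reduced residue class modulo $4M$. Linnik's theorem supplies a prime $r\le(4M)^L$ in that class, so $K_T\le k^{Ck}$. ∎

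### C.3 Proof of Corollary 2

After each task, the class count is one of the $K_t$, so the targets are $A_t$. Ridge regression is linear in its targets, so the correlation scores are $sA_t^\top A_t$ (Sezer, 2026, Theorem 1). This Gram matrix has unit diagonal and off-diagonal entries $\pm1/r$. Each score therefore changes by at most $\|s\|_1/r$. ∎

### C.4 Proofs of Theorem 3 and Corollary 4

Put $\nu=\alpha^{-2}>1$. Rearranging (1) gives
$$\frac{K_t}{m_t}=1+\frac{K_t-1}{\nu},\qquad m_t=\nu-\frac{\nu(\nu-1)}{K_t+\nu-1}.\tag4$$

*Part 1.* The outer products of the new columns sum to
$$\frac{K_t}{m_t}\Pi_t-\frac{K_{t-1}}{m_{t-1}}\Pi_{t-1}.$$
The spans are nested, and $K_t/m_t$ strictly increases by (4). So this operator is positive definite on the span of $A_t$. It has rank $m_t$, which requires at least $m_t$ new columns.

*Part 2.* In a uniform tower, (4) becomes $m_t=\nu-\beta/(x+t)$, where $\beta=\nu(\nu-1)/n>0$ and $x=(K_0+\nu-1)/n>0$. Let $\Delta$ be the forward difference in $t$. Induction on $j\ge1$ gives
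$$\Delta^jm_t=\frac{(-1)^{j+1}\beta\,j!}{(x+t)(x+t+1)\cdots(x+t+j)} .$$
For $t<T$ and $j=T-t$, this is a nonzero integer, being an integer combination of $m_t,\dots,m_T$. Hence
$$1\le|\Delta^jm_t|=(m_{t+1}-m_t)\prod_{i=2}^j\frac{i}{x+t+i}.$$
Since $x>0$, it follows that
$$m_{t+1}-m_t\ \ge\ \prod_{i=2}^{T-t}\frac{t+i}{i}=\frac1{T+1}\binom{T+1}{t+1}.$$
Sum over $0\le t<T$ and use $m_0\ge2$.

*Part 3.* Write $\nu=p/q$ in lowest terms. By (1), $p\le m_0(K_0-1)<K_0^2$. Clearing denominators in (4) gives
$$(p-qm_t)\big(q(K_t-1)+p\big)=p(p-q).$$
The second factors are $T+1$ distinct positive divisors of the positive integer $p(p-q)<K_0^4$. Wigert's bound finishes the proof. ∎

For Corollary 4, Part 2 gives $K>2^{T+1}/(T+1)$, which is the upper bound. Theorem 1 gives a uniform tower of height $T$ whenever $C(2T+1)\log(2T+1)\le\log K$, which is the lower bound. ∎

**Remark (The base task must have its own size).** No real tower has $K_1=2K_0$. By (4), the integer matrix $(A_t^\top A_t-I)/\alpha$ has eigenvalue $(K_t-1)\alpha$. If $K_1=2K_0$, then $\alpha=(K_1-1)\alpha-2(K_0-1)\alpha$ would be an algebraic integer. This is impossible, since $\alpha^2$ is a rational number in $(0,1)$.

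### C.5 Proof of Proposition 5

The condition is equivalent to $\langle a_i,a_j\rangle\le-\gamma/(j-1)$ for all $i<j$.

*Existence.* Define a symmetric infinite matrix by $G_{ii}=1$ and $G_{ij}=-1/(4(j-1))$ for $i<j$. For finitely supported $x$, Cauchy–Schwarz and Hardy's inequality give
$$x^\top Gx=\|x\|^2-\frac12\sum_{j\ge2}x_j\,\frac{x_1+\dots+x_{j-1}}{j-1}\ \ge\ 0 .$$
So $G$ is the Gram matrix of a sequence of unit vectors, which meets the condition for every $\gamma\le1/4$. Gram–Schmidt coordinates place its first $K$ members in $\mathbb R^K$.

*Optimality.* Using $\sum_{i<j}i^{-1/2}\ge2(\sqrt j-1)$, any admissible sequence satisfies
$$0\le\Big\|\sum_{j\le K}\frac{a_j}{\sqrt j}\Big\|^2\le\sum_{j\le K}\frac1j-4\gamma\sum_{j=2}^K\frac1{j+\sqrt j}=(1-4\gamma)\ln K+O(1).$$
Letting $K\to\infty$ gives $\gamma\le1/4$. ∎
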